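\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\labelenumi}{\normalfont(\roman{enumi})}

\title{The range of Gaussian Whittle--Mat\'ern fields on metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameter $\kappa$ of a Whittle--Mat\'ern field with covariance operator $(\kappa^2-\Delta)^{-\alpha}$ is read as an inverse range. We determine what it guarantees on an arbitrary compact metric graph. The largest possible correlation at distance $r$ equals the error of best relative approximation of the Mat\'ern spectral density by entire functions of exponential type $\kappa r$. The same number gives the sharp bound on the effect of truncating a network, and the sharp correlation bound on compact manifolds. For large $\alpha$ it drops from one to zero at distance $2\alpha/\kappa$, far beyond the Euclidean practical range. We then ask whether distant observations can be ignored in kriging, whatever the design. This holds uniformly over all graphs if and only if $\alpha\le1$, and uniformly over all trees if and only if $\alpha\le2$. For $1<\alpha\le2$ and graphs with no edge shorter than $\ell$, the radius needed in the worst case has exact order $\kappa^{-1}(\kappa\ell)^{-(\alpha-1)^2/\alpha}$.
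\end{abstract}

\section{Introduction}
Data collected along roads and rivers call for random fields whose dependence follows the network. Valid covariance functions of a distance are scarce in this setting, and the Mat\'ern models of \cite{AMR} require the smoothness $\nu$ to be at most $1/2$. Bolin, Simas and Wallin \cite{BSW} removed this restriction by defining the Whittle--Mat\'ern field on a compact metric graph $\Gamma$ through
\begin{equation}\label{eq:spde}
(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\mathcal W,\qquad \alpha=\nu+\tfrac12,
\end{equation}
where $\Delta_\Gamma$ is the Kirchhoff Laplacian and $\mathcal W$ is white noise. They proved that the field exists for all $\alpha>1/2$ and that $\alpha$ governs its regularity. Markov properties and statistical inference were treated in \cite{Markov,Inference}.

The meaning of $\kappa$ is less settled. On the line the correlation is a known function of $\kappa|x-y|$, and $\sqrt{8\nu}/\kappa$ is reported as the practical range \cite{LRL}. On a graph, both the variance and the correlation at a given distance depend on the junctions \cite[Section~8]{BSW}. A range is nevertheless expected to provide three things. Distant locations should be nearly independent. Cutting off distant parts of the network should hardly change the model. Distant observations should be dispensable in prediction, which is known as the screening effect. In this work we find out to what extent these statements hold when nothing is assumed about the network.

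The first two are governed exactly by the number
\begin{equation}\label{eq:E}
E_\alpha(t)=\inf_{f}\ \sup_{\omega\in\mathbb R}\bigl|1-(1+\omega^2)^\alpha f(\omega)\bigr|,
\end{equation}
where $f$ runs over the even entire functions of exponential type at most $t$ that are real on $\mathbb R$. The supremum over all graphs of the correlation at distance $r$ is $E_\alpha(\kappa r)$. It follows that the range which is valid on every network grows like $2\alpha/\kappa$, and not like $\sqrt{\alpha}/\kappa$.

The third statement can fail completely. For every $\alpha>1$ there are networks on which observations at an arbitrarily large distance remove almost all of the kriging variance left by the nearer ones. On trees this happens only for $\alpha>2$. Thus the Markov models $\alpha=1$ and $\alpha=2$ are the critical cases for general networks and for trees, respectively. Between them we find the exact order of the kriging range in terms of the shortest edge length $\ell$. For the differentiable model $\alpha=2$ it is $\kappa^{-3/2}\ell^{-1/2}$.

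For $\alpha=1$, Bolin and Simas \cite{BS} recently gave a bound on the variogram that holds on every graph. Boundary effects on Euclidean boxes were estimated in \cite{KSSUW}. Screening has been studied for stationary Euclidean fields \cite{Stein02,Stein11} and for elliptic operators on Euclidean domains with homogeneously spread observations \cite{SSO}. We know of no earlier sharp correlation bound over all geometries for $\alpha\ne1$, nor of a screening result for such fields that is uniform over networks.

Several of our tools are classical. The upper bound on correlations combines finite propagation speed, as used in \cite{CGT} and in discrete form in \cite{Carne}, with the idea of bounding a maximal correlation by relative approximation of a spectral density \cite{KR}. Our contribution there is the converse and the evaluation of \eqref{eq:E}. For the converse we build a persymmetric Jacobi matrix \cite{dBG} from Chebyshev alternation points. Montanaro and Shao \cite{MS} used this device to obtain lower bounds for functions of matrices. Here the matrix must in addition come from a network. The screening bounds use the Combes--Thomas method \cite{CT}. It needs a weight in the domain of the Laplacian, whereas the distance function violates the Kirchhoff conditions. The main step is the construction of suitable substitutes for the distance.

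Section~\ref{sec:notation} fixes the notation. The results on correlations and on kriging are stated in Sections~\ref{sec:corr} and~\ref{sec:krig}, and proved in Sections~\ref{sec:pcorr} and~\ref{sec:pkrig}. Section~\ref{sec:comp} compares the extremal networks to intervals and manifolds, and Section~\ref{sec:disc} is a discussion.

\section{Quantum graphs and notation}\label{sec:notation}
\subsection{Compact metric graphs and Whittle--Mat\'ern fields}
Throughout, $\Gamma$ is a connected metric graph with finitely many edges of finite length, and $d$ is its geodesic distance. Loops and parallel edges are allowed. A \emph{necklace} has vertices $0,\dots,N$, where $i-1$ and $i$ are joined by $m_i\ge1$ parallel edges of a common length. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Gamma)$, and $\Gamma(\alpha)$ for the gamma function.

The domain $\mathcal D(\Delta_\Gamma)$ consists of the continuous functions that are $H^2$ on each edge and whose outgoing derivatives sum to zero at each vertex. Let $\varphi_i$ be orthonormal eigenfunctions of $D=(-\Delta_\Gamma)^{1/2}$ with eigenvalues $\omega_i$. Our results do not depend on $\tau$, and they depend on $\kappa$ only through the unit of length. \emph{In this section and in all proofs we take $\kappa=\tau=1$.} Put
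\[
M(\omega)=(1+\omega^2)^{-\alpha},\qquad L=1-\Delta_\Gamma,\qquad (f,g)_\alpha=(L^{\alpha/2}f,L^{\alpha/2}g),
\]
and let $\dot H^\alpha$ be the domain of $L^{\alpha/2}$. Then $\dot H^1=H^1(\Gamma)$ and $\|f\|_1^2=\|f\|^2+\|f'\|^2$.

For $\alpha>1/2$ the covariance of $u$ is $\varrho=\varrho_M$, where
\[
\varrho_f(x,y)=\sum_i f(\omega_i)\varphi_i(x)\varphi_i(y),
\]
and the series converges absolutely and uniformly \cite[Section~6]{BSW}. By Cauchy--Schwarz, the same is true whenever $|f|\le CM$. The covariance is strictly positive definite \cite[Proposition~1]{Inference}, and it is nonnegative because it is a mixture of heat kernels. It is the reproducing kernel of $\dot H^\alpha$. Hence $\Var\Lambda(u)=\|\Lambda\|_{-\alpha}^2$ for every finite linear combination $\Lambda$ of point evaluations. For finite $S\subset\Gamma$, the conditional covariance given $u_S=(u(s))_{s\in S}$ is the reproducing kernel of $\{f\in\dot H^\alpha:f|_S=0\}$.

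\subsection{Waves and functions of exponential type}
Waves on $\Gamma$ travel at unit speed: for $g\in L_2(\Gamma)$, the support of $\cos(tD)g$ lies within distance $|t|$ of that of $g$ \cite{KPS,Sikora}.

Let $\mathcal B_t$ be the class of entire functions in \eqref{eq:E}. We use three standard facts \cite[Chapter~6]{Boas}.
\begin{itemize}
\item[(a)] An integrable $f\in\mathcal B_t$ has the form $f(\omega)=\int_0^tk(s)\cos(s\omega)\,ds$ with $k$ continuous.
\item[(b)] A function that is holomorphic and of exponential type in a closed half-plane, bounded by $C$ on the boundary, and of type at most $t$ along the inner normal, is bounded by $Ce^{ts}$ at distance $s$ from the boundary.
\item[(c)] A bounded holomorphic function in a closed half-plane that decays exponentially along the boundary is zero.
\end{itemize}
By (b) and Montel's theorem, a sequence in $\mathcal B_t$ that is uniformly bounded on $\mathbb R$ has a subsequence converging locally uniformly to an element of $\mathcal B_t$. So the infimum in \eqref{eq:E} is attained. Also $E_\alpha(t)<1$, because the convolution of $M$ with a nonzero, nonnegative Schwartz function in $\mathcal B_t$ lies between two positive multiples of $M$.

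\section{The correlation range}\label{sec:corr}
We say that two graphs \emph{agree within distance $r$ of a finite set $A$} if their open $r$-neighborhoods of $A$ are identified, together with the lengths and incidences of the edges.

\begin{Theorem}\label{thm:corr}
Let $\alpha>1/2$ and $r>0$, and put $E=E_\alpha(\kappa r)$.
\begin{enumerate}
\item Let $A,A'\subset\Gamma$ be finite with $d(A,A')\ge r$. If $X$ and $X'$ are nonzero linear combinations of $u_A$ and of $u_{A'}$, then $|\Corr(X,X')|\le E$.
\item The supremum of $\Corr(u(x),u(y))$ over all graphs and all points with $d(x,y)=r$ equals $E$. It is approached by the end vertices of necklaces.
\item If $\Gamma$ and $\Gamma'$ agree within distance $r/2$ of $A$, then every linear combination $X$ of $u_A$ satisfies
\[
\Var_\Gamma X\le\frac{1+E}{1-E}\,\Var_{\Gamma'}X .
\]
The constant is optimal, even when $A$ is a single point.
\end{enumerate}
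\end{Theorem}

The next result describes the function $E_\alpha$.

\begin{Theorem}\label{thm:E}
Let $\alpha>1/2$.
\begin{enumerate}
\item As $t\to\infty$, $\ E_\alpha(t)\sim 2(2t)^{\alpha-1}e^{-t}/\Gamma(\alpha)$.
\item For $s>0$, $\ E_\alpha(2\alpha+s)\le2\exp\bigl(-\tfrac23s^{3/2}(2\alpha+s)^{-1/2}\bigr)$.
\item For $0<s<2\alpha$, $\ E_\alpha(2\alpha-s)\ge1-C\alpha^2s^{-6}$ with an absolute constant $C$.
\end{enumerate}
\end{Theorem}

By (ii) and (iii), the worst-case correlation crosses any fixed level in $(0,1)$ at distance $(2\alpha+O(\alpha^{1/3}))/\kappa$ as $\alpha\to\infty$. Two points that are many Euclidean practical ranges apart can therefore be almost perfectly correlated. For fixed $\alpha$ and large distances, (i) shows that no network exceeds the Mat\'ern correlation of the line by more than the asymptotic factor $2^{2\alpha-1}\Gamma(\alpha-\frac12)/(\sqrt\pi\,\Gamma(\alpha))$. This factor is $2$, $4$ and $12$ for $\alpha=1,2,3$.

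\begin{Remark}
The construction behind Theorem~\ref{thm:corr}(ii) also applies to the diffusion kernel, for which $M(\omega)=e^{-\omega^2}$. By (b) and (c), no nonzero $f\in\mathcal B_t$ is dominated by a multiple of this function. The worst-case correlation of that model is therefore one at every distance.
\end{Remark}

\section{The kriging range}\label{sec:krig}
Suppose that $u(x)$ is predicted from observations on a finite set $S\subset\Gamma\setminus\{x\}$, and let $S_r=\{s\in S:d(x,s)<r\}$. For a class $\mathcal G$ of graphs, define
\[
\mathcal L_\alpha(r;\mathcal G)=\sup_{\Gamma\in\mathcal G}\ \sup_{x,S}\ \biggl(1-\frac{\Var(u(x)\mid u_S)}{\Var(u(x)\mid u_{S_r})}\biggr).
\]
This is the largest fraction of the local kriging variance that distant observations can remove. If it is small, kriging within radius $r$ is nearly optimal for every design. If it equals one, local kriging can lose an arbitrarily large factor in mean squared error. Let $\mathcal G_{\rm all}$ be the class of all graphs and $\mathcal G_{\rm tree}$ the class of trees. In this section and in Section~\ref{sec:pkrig}, $C$ and $c$ denote positive constants that depend only on $\alpha$.

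\begin{Theorem}\label{thm:krig}
Let $r>0$.
\begin{enumerate}
\item If $1/2<\alpha\le1$, then $\mathcal L_\alpha(r;\mathcal G_{\rm all})=E_\alpha(\kappa r)^2$. If $\alpha>1$, then $\mathcal L_\alpha(r;\mathcal G_{\rm all})=1$.
\item If $1/2<\alpha\le2$, then $\mathcal L_\alpha(r;\mathcal G_{\rm tree})\le Ce^{-c\kappa r}$. If $\alpha>2$, then $\mathcal L_\alpha(r;\mathcal G_{\rm tree})=1$.
\end{enumerate}
\end{Theorem}

For $1<\alpha\le2$ the failure requires short edges as well as cycles. Let $\mathcal G_\ell$ be the class of graphs whose edges all have length at least $\ell$. The degrees are unrestricted, and observation locations are not counted as vertices.

\begin{Theorem}\label{thm:ell}
Let $1<\alpha\le2$ and $0<\kappa\ell\le1$, and put
\[
R=\kappa^{-1}(\kappa\ell)^{-(\alpha-1)^2/\alpha}.
\]
Then, for all $r\ge1/\kappa$,
\[
1-C(r/R)^2\le\mathcal L_\alpha(r;\mathcal G_\ell)\le Ce^{-cr/R}.
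\]
\end{Theorem}

So the radius that guarantees any fixed efficiency on all of $\mathcal G_\ell$ has exact order $R$ as $\kappa\ell\to0$.

\section{Proofs of the results in Section~\ref{sec:corr}}\label{sec:pcorr}
\subsection{The extremal networks}
For $h>0$, define a positive continuous function on $[-1,1]$ by
\[
\Phi_h(\cos\theta)=\frac1h\sum_{k\in\mathbb Z}M\Bigl(\frac{\theta+2\pi k}{h}\Bigr).
\]
Suppose that $\Gamma$ has no loops and that all its edges have length $\delta$. Let $n_{vw}$ be the number of edges joining the vertices $v$ and $w$, and put $J_{vw}=n_{vw}(\deg v\,\deg w)^{-1/2}$. As shown in Appendix~\ref{app},
\begin{equation}\label{eq:equi}
\varrho(v,w)=2(\deg v\,\deg w)^{-1/2}\,\Phi_\delta(J)_{vw}.
\end{equation}
This leads to a discrete version of \eqref{eq:E}. For $n\ge1$ and $h=r/n$, let
\[
\varepsilon_n=\min_{\deg p<n}\ \max_{[-1,1]}|1-p/\Phi_h|,
\]
and let $p_n$ be the minimizing polynomial. Taking a small positive constant for $p$ shows that $\varepsilon_n<1$.

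\begin{Lemma}\label{lem:alt}
There are points $1=x_0>x_1>\dots>x_n=-1$ at which $1-p_n/\Phi_h$ takes the values $\pm\varepsilon_n$ alternately. Moreover, $\liminf_n\varepsilon_n\ge E_\alpha(r)$.
\end{Lemma}

\begin{proof}
The function $M$ is a positive mixture of the Gaussians $e^{-s\omega^2}$. With $q=e^{-h^2/4s}$ and $x=\cos\theta$, Poisson summation and Jacobi's triple product give
\[
\frac1h\sum_ke^{-s(\theta+2\pi k)^2/h^2}=\frac1{\sqrt{4\pi s}}\prod_{k\ge1}(1-q^{2k})\bigl((1-q^{2k-1})^2+2q^{2k-1}(1+x)\bigr).
\]
Thus $\Phi_h$ is a power series in $1+x$ with positive coefficients. Hence $\Phi_h^{(n)}>0$ on $(-1,1)$, and $\varepsilon_n>0$.

Chebyshev's alternation theorem provides $n+1$ alternation points. Each is a zero of one of the two functions $(1\pm\varepsilon_n)\Phi_h-p_n$, and a double zero if it lies in $(-1,1)$. By Rolle's theorem, each of these functions has at most $n$ zeros counted in this way. If $j$ of the alternation points are endpoints, then $2(n+1)-j\le2n$. So $j=2$.

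Next, $h\Phi_h(\cos h\omega)=\sum_kM(\omega+2\pi k/h)$ is bounded uniformly in $n$ and $\omega$, and tends to $M(\omega)$. The functions $hp_n(\cos h\omega)$ belong to $\mathcal B_r$ and are bounded by twice this sum. Along a subsequence realizing the lower limit, they converge to some $f\in\mathcal B_r$ with $|M-f|\le M\liminf_n\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
\emph{Upper bounds.} Choose $f\in\mathcal B_r$ with $|M-f|\le EM$, and let $f_\vartheta(\omega)=f(\vartheta\omega)$ for $1/2<\vartheta<1$. By (a) and unit speed, $\varrho_{f_\vartheta}(x,y)=0$ if $d(x,y)>\vartheta r$. Since $|f_\vartheta|\le2\cdot4^\alpha M$, we may let $\vartheta\uparrow1$, so $\varrho_f(x,y)=0$ if $d(x,y)\ge r$. Writing $X=\Lambda(u)$ and $X'=\Lambda'(u)$, we obtain
\[
|\Cov(X,X')|=\Bigl|\sum_i(M-f)(\omega_i)\Lambda(\varphi_i)\Lambda'(\varphi_i)\Bigr|\le E\,(\Var X\,\Var X')^{1/2},
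\]
which is (i).

For (iii), let $g,g'$ be supported sufficiently close to $A$ and let $0\le t\le\vartheta r$. Then
\[
(\cos(tD)g,g')=2\bigl(\cos(tD/2)g,\cos(tD/2)g'\bigr)-(g,g').
\]
The waves on the right stay in the common part of the two graphs, so they coincide by uniqueness for the wave equation. Therefore $\varrho_{f_\vartheta}$, and hence $\varrho_f$, is the same on $A\times A$ for both graphs. The common value of $\sum_if(\omega_i)\Lambda(\varphi_i)^2$ is at least $(1-E)\Var_\Gamma X$ and at most $(1+E)\Var_{\Gamma'}X$.

\emph{Sharpness in (ii).} Fix $n$ and put $\delta=h/2$. With $x_j$ from Lemma~\ref{lem:alt}, define $1=z_0>\dots>z_{2n}=-1$ by $z_j=-z_{2n-j}=\sqrt{(1+x_j)/2}$ for $0\le j\le n$. Give $z_j$ a mass $w_j$ proportional to $\prod_{k\ne j}|z_j-z_k|^{-1}$, with total mass one. Divided differences of order $2n$ annihilate polynomials of lower degree, so
\begin{equation}\label{eq:dd}
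\sum_j(-1)^jw_j\,p(z_j)=0\qquad\text{if }\deg p<2n.
\end{equation}
Let $q_0,\dots,q_{2n}$ be the orthonormal polynomials of this measure. The measure is symmetric, so its Jacobi matrix $J$ has zero diagonal and positive off-diagonal entries $a_1,\dots,a_{2n}$. The zeros of the $q_i$ lie in $(-1,1)$, so $q_i(1)>0$, and \eqref{eq:dd} gives $q_{2n}(z_j)=(-1)^j$. Consequently,
\[
\Phi_\delta(J)_{0,0}=\Phi_\delta(J)_{2n,2n}=\sum_jw_j\Phi_\delta(z_j),\qquad \Phi_\delta(J)_{0,2n}=\sum_j(-1)^jw_j\Phi_\delta(z_j).
\]
By symmetry, $\Phi_\delta(z)$ may be replaced in both sums by its even part, which is $\Phi_h(2z^2-1)$. By \eqref{eq:dd}, we may then subtract $p_n(2z^2-1)$ in the second sum. The alternation property gives
\begin{equation}\label{eq:ratio}
|\Phi_\delta(J)_{0,2n}|=\varepsilon_n\,\Phi_\delta(J)_{0,0}.
\end{equation}

Put $m_i=a_iq_{i-1}(1)q_i(1)$ for $1\le i\le 2n$, and $m_0=m_{2n+1}=0$. Because $z_0=1$, the vector $(q_i(1))_i$ is fixed by $J$. This says that $m_i+m_{i+1}=q_i(1)^2$, and so
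\[
a_i=m_i(m_{i-1}+m_i)^{-1/2}(m_i+m_{i+1})^{-1/2}.
\]
Approximate the $m_i$ by rationals and clear denominators. Then $J$ is a limit of the matrices in \eqref{eq:equi} for necklaces of length $2n\delta=r$. By \eqref{eq:ratio} and $\varrho\ge0$, the correlation between their ends tends to $\varepsilon_n$. Lemma~\ref{lem:alt} now proves (ii).

\emph{Sharpness in (iii).} The matrix $J$ has the same spectral measure at its first and last basis vectors, and a Jacobi matrix is determined by this measure. So $J$ and $(m_i)$ are symmetric under reflection in the middle vertex $n$. Choose the rational approximations symmetric as well.

Let $\Gamma$ be the half of the necklace from $0$ to $n$. Its matrix is the restriction of the full matrix to even vectors. Let $\Gamma'$ be $\Gamma$ with $k$ pendant edges of length $\delta$ attached at $n$. As $k\to\infty$, the entry joining $n-1$ to $n$ tends to zero, while the block on $0,\dots,n-1$ is the restriction of the full matrix to odd vectors. The two graphs agree within distance $r/2$ of the vertex $0$. By \eqref{eq:equi} and uniform approximation of $\Phi_\delta$ by polynomials, the ratio of their variances at $0$ can be made arbitrarily close to
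\[
\frac{\Phi_\delta(J)_{0,0}+\Phi_\delta(J)_{0,2n}}{\Phi_\delta(J)_{0,0}-\Phi_\delta(J)_{0,2n}}=\frac{1+\varepsilon_n}{1-\varepsilon_n}.\qedhere
\]
\end{proof}

\subsection{Evaluation of the approximation error}
We use the variable $\zeta=i\omega$. On the plane cut along $(-\infty,-1]$ and $[1,\infty)$, let
\[
B(\zeta)=e^{-t\zeta}(1+\zeta)^\alpha(1-\zeta)^{-\alpha}.
\]
Then $B(-\zeta)=1/B(\zeta)$, and $|B|=1$ on $i\mathbb R$. The relative error of $f\in\mathcal B_t$ is $F(\zeta)=1-(1-\zeta^2)^\alpha f(-i\zeta)$, and
\begin{equation}\label{eq:G}
G:=B(1-F)=e^{-t\zeta}(1+\zeta)^{2\alpha}f(-i\zeta).
\end{equation}
For the optimal $f$, fact (b) shows that $|G|\le2$ on $\re\zeta\ge0$. This will give the lower bounds.

For the upper bounds we construct $F$ so that $B(1-F)$ extends to the right half-plane. Given $0<\eta<1$, let $\Sigma_\eta$ consist of the rays $\eta+\rho e^{\pm i\pi/3}$, $\rho\ge0$, oriented upwards. Put
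\[
\mathcal C_\eta g(\zeta)=\frac1{2\pi i}\int_{\Sigma_\eta}\frac{g(w)}{w-\zeta}\,dw,\qquad I_1=\frac1{2\pi}\int_{\Sigma_\eta}\frac{|B(w)|}{\re w}\,|dw|,\qquad I_\infty=\sup_{\Sigma_\eta}|B|,
\]
and let $\|\cdot\|_-$ be the supremum norm on $\re\zeta\le0$. Note that $\|\mathcal C_\eta B\|_-\le I_1$.

\begin{Lemma}\label{lem:constr}
If $I_1I_\infty<1$, then $E_\alpha(t)\le2\|\mathcal C_\eta B-\gamma\|_-/(1-I_1I_\infty)$ for every real $\gamma$.
\end{Lemma}

\begin{proof}
Consider the bounded continuous functions $b$ on $\re\zeta\le0$ that are holomorphic inside and real on the real axis. On this space, $b\mapsto\mathcal C_\eta[B^2b(-\,\cdot)]$ has norm at most $I_1I_\infty$. So there is a solution of
\[
b=\mathcal C_\eta Q-\gamma,\qquad Q=B-B^2b(-\,\cdot),
\]
with $\|b\|_-\le\|\mathcal C_\eta B-\gamma\|_-/(1-I_1I_\infty)$. The equation extends $b$ holomorphically to the left of $\Sigma_\eta$. The function $F(\zeta)=b(\zeta)B(-\zeta)+b(-\zeta)B(\zeta)$ is even and holomorphic for $|\re\zeta|<\eta$. On $i\mathbb R$ it is real and bounded by $2\|b\|_-$. Also $B(1-F)=Q-\mathcal C_\eta Q+\gamma$.

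Take $\eta'\in(\eta,1)$. By Cauchy's theorem, $Q-\mathcal C_\eta Q$ is continued by $Q-\mathcal C_{\eta'}Q$ to the left of $\Sigma_{\eta'}$ and by $-\mathcal C_\eta Q$ to the right of $\Sigma_\eta$, and the two expressions agree between the contours. Using the first to the left of $\Sigma_{(\eta+\eta')/2}$ and the second to its right, we see that the continuation is bounded on $\re\zeta\ge0$. Hence
\[
(1-\zeta^2)^{-\alpha}(1-F)=e^{t\zeta}(1+\zeta)^{-2\alpha}B(1-F)
\]
is holomorphic and $O(e^{t\re\zeta})$ there. Being even, it equals $f(-i\zeta)$ for some $f\in\mathcal B_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:E}]
(i) Put $e_t=2^\alpha t^{\alpha-1}e^{-t}/\Gamma(\alpha)$ and $\eta=1-1/t$. The substitution $w=1-\sigma/t$ maps $\Sigma_\eta$ to a fixed Hankel contour, on which $B=t^\alpha e^{-t}e^\sigma\sigma^{-\alpha}(2-\sigma/t)^\alpha$. Thus $I_1I_\infty\to0$. Hankel's formula for $1/\Gamma(\alpha)$ and dominated convergence give
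\begin{equation}\label{eq:hankel}
\frac1{2\pi i}\int_{\Sigma_\eta}B(w)g(w)\,dw=e_t\bigl(g(1)+o(1)\bigr),
\end{equation}
uniformly over any family of $g$ that is uniformly bounded and Lipschitz on $\re w\ge1/2$. In particular, $\mathcal C_\eta B(\zeta)=e_t((1-\zeta)^{-1}+o(1))$ uniformly on $\re\zeta\le0$. There $|(1-\zeta)^{-1}-\frac12|\le\frac12$, so Lemma~\ref{lem:constr} with $\gamma=e_t/2$ yields $E_\alpha(t)\le(1+o(1))e_t$.

For the converse, let $F$ be the optimal error. Put $U=B\,(1-\zeta)/(1+\zeta)$, write $U=e^{i\theta}$ on $i\mathbb R$, and let $d\lambda=d\omega/(\pi(1+\omega^2))$. Then
\[
U\,d\lambda=\frac{B\,d\zeta}{\pi i(1+\zeta)^2},\qquad U^m(1-F)\,d\lambda=\frac{U^{m-1}G\,d\zeta}{\pi i(1+\zeta)^2}.
\]
By \eqref{eq:hankel}, $\int U\,d\lambda=(\frac12+o(1))e_t$. Since $G$ is bounded and holomorphic in the right half-plane, $\int U(1-F)\,d\lambda=0$. On the line $\re\zeta=3/4$ we have $U=O(e^{-3t/4})$. Moving the contour there shows that $\int U^md\lambda=o(e_t)$ for $m\ge2$, and that $\int U^m(1-F)\,d\lambda=o(e_t)$ for $m\ge3$. As $F$ is real, we conclude that
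\[
\int F\cos\theta\,d\lambda=(\tfrac12+o(1))e_t,\qquad\int F\cos m\theta\,d\lambda=o(e_t)\quad(m\ge3).
\]
Split the Fej\'er kernel $1+2\sum_{m=1}^{N}(1-m/N)\cos m\theta$ into the parts $K_{\rm o}$ and $K_{\rm e}$ with odd and even frequencies. The kernel is nonnegative at $\theta$ and at $\theta+\pi$, so $|K_{\rm o}|\le K_{\rm e}$. Therefore
\[
(1-1/N+o(1))e_t=\int FK_{\rm o}\,d\lambda\le E_\alpha(t)\int K_{\rm e}\,d\lambda=(1+o(1))E_\alpha(t).
\]
Since $N$ is arbitrary, (i) follows.

(ii) Let $t=2\alpha+s$ and $\eta=\sqrt{s/t}$. Write $B=e^{-P}$, so that $P'(w)=t(\eta^2-w^2)/(1-w^2)$ and
\[
P_0:=P(\eta)=t\sum_{k\ge1}\frac{2\eta^{2k+1}}{4k^2-1}\in\bigl[\tfrac23t\eta^3,\,t\eta^3\bigr].
\]
It suffices to prove $E_\alpha(t)\le2e^{-P_0}$, and we may assume $P_0\ge\log2$. On the ray $w=\eta+\rho e^{i\pi/3}$,
\[
\frac{dP}{d\rho}=t\rho\,e^{-i\pi/3}\,\frac{\eta+w}{1+w}\,\frac1{1-w}.
\]
Let $\beta_+$ and $\beta_-$ be the angles subtended at $w$ by $[\eta,1]$ and $[-1,-\eta]$. Since $\re w>0$, we have $0\le\beta_-\le\beta_+\le2\pi/3$. The argument of $dP/d\rho$ is $\pi/3+\beta_--\beta_+$, which lies in $[-\pi/3,\pi/3]$. Moreover, $|\eta+w|/|1+w|\ge\eta$ and $|1-w|\le1-\eta+\rho$. Hence
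\[
\frac{d}{d\rho}\re P\ge\frac{t\eta}2\min(\rho,\eta).
\]
So $I_\infty=e^{-P_0}$. Splitting the integral at $\rho=\eta$ and using $t\eta^3\ge\log2$, we get
\[
I_1=\frac1\pi\int_0^\infty\frac{e^{-\re P}}{\eta+\rho/2}\,d\rho\le\frac{e^{-P_0}}\pi\Bigl(2\log\frac32+\frac{4e^{-t\eta^3/4}}{3t\eta^3}\Bigr)\le\frac45e^{-P_0}.
\]
Thus $I_1I_\infty\le1/5$, and Lemma~\ref{lem:constr} with $\gamma=0$ gives the claim.

(iii) Let $t=2\alpha-s$, and let $p$ be the probability density on $\mathbb R$ proportional to $(\sin(s\omega/8)/\omega)^8$. The function $e^{-s\zeta}p(-i\zeta)$ is entire and $O(|\zeta|^{-8})$ on $\re\zeta\ge0$. Its product with the function $G$ in \eqref{eq:G} therefore has integral zero over $i\mathbb R$. Since $B(i\omega)=e^{is\omega}e^{-2i\alpha(\omega-\arctan\omega)}$ and $|\omega-\arctan\omega|\le|\omega|^3/3$,
\[
E_\alpha(t)\ge\Bigl|\int BFe^{-is\omega}p\,d\omega\Bigr|=\Bigl|\int Be^{-is\omega}p\,d\omega\Bigr|\ge1-\frac{2\alpha^2}9\int\omega^6p\,d\omega=1-\frac{C\alpha^2}{s^6}.\qedhere
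\]
\end{proof}

\section{Proofs of the results in Section~\ref{sec:krig}}\label{sec:pkrig}
The expression inside the supremum defining $\mathcal L_\alpha$ equals
\begin{equation}\label{eq:mult}
\max_Z\ \Corr(u(x),Z\mid u_{S_r})^2,
\end{equation}
where $Z$ runs over the nonzero linear combinations of the observations in $S\setminus S_r$. We may assume that there is at least one such observation.

\subsection{Regularized distances}
Let $\mu,K\ge1$. We call $\psi\in\mathcal D(\Delta_\Gamma)$ a \emph{$(\mu,K)$-distance from $x$} if $\psi''$ is bounded and
\begin{equation}\label{eq:reg}
|\psi-d(x,\cdot)|\le4,\qquad|\psi'|\le30K,\qquad\|\psi''f\|+\mu\|\psi'f\|\le8(\mu\|f\|+\|f'\|)
\end{equation}
for all $f\in H^1(\Gamma)$. The last condition allows $\psi''$ to be large where a Hardy inequality compensates for it.

\begin{Lemma}\label{lem:tree}
On a tree there is a $(1,1)$-distance from every point.
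\end{Lemma}

\begin{proof}
Make $x$ a vertex and orient all edges away from it. Define $m\ge0$ recursively from the leaves, as follows. On each edge $m'=m^2-1$. At the far end of an edge, $m$ equals the sum of its initial values on the edges that follow, and this sum is zero at a leaf. Towards the root, $m$ grows at rate $1-m^2$ and can only jump upwards. So $m\ge\tanh1>1/2$ at every point that has a descendant at distance one.

When we integrate by parts, the vertex terms cancel except at $x$, where the term is nonpositive. Hence $\int(m^2-1)f^2\le-2\int mff'$, and therefore
\[
\|mf\|\le\|f\|+2\|f'\|.
\]

Let $q\ge0$ be the continuous solution of $q'=1-2mq$ with $q(x)=0$. On the path from $x$ to a point $z$, we have $m>1/2$, and hence $q\le1$, until we are within distance one of $z$. Since $q'\le1$, it follows that $q\le2$ everywhere. The product $\theta=mq$ starts at zero, can only jump downwards at vertices, and satisfies $\theta'=m(1-\theta)-q$. So $0\le\theta\le1$.

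Put $\psi=d(x,\cdot)-q$. Then $\psi'=2mq$, and the Kirchhoff conditions hold because $q$ is continuous, $m$ is additive at vertices, and $q(x)=0$. Finally, $|\psi'|\le2$ and $|\psi''|\le2m+4$, which gives \eqref{eq:reg}.
\end{proof}

\begin{Lemma}\label{lem:tan}
Let $\Gamma\in\mathcal G_\ell$ and $1\le\mu\le1/\ell$. Then there is a $(\mu,(\mu\ell)^{-1})$-distance from every point.
\end{Lemma}

\begin{proof}
Insert vertices of degree two so that all edge lengths lie in $[\ell,2\ell]$. Let $d_0$ be linear on the edges and equal to $d(x,\cdot)$ at the vertices. Then $|d_0'|\le1$ and $|d_0-d(x,\cdot)|\le2$. We will solve
\begin{equation}\label{eq:tan}
\Delta_\Gamma\psi=\mu\tan\bigl(\mu(\psi-d_0)\bigr).
\end{equation}
Let $\Theta(w)=\mu\tan\mu w$ on the interval around zero where this is at most $12/\ell$ in modulus, and extend $\Theta$ linearly to a $C^1$ function on $\mathbb R$. The functional $\int_\Gamma(\frac12\psi'^2+\int_0^{\psi-d_0}\Theta)$ is convex and coercive on $H^1(\Gamma)$. Its minimizer lies in $\mathcal D(\Delta_\Gamma)$, and $w=\psi-d_0$ satisfies $w''=\psi''=\Theta(w)$ on the edges.

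We claim that $|\Theta(w)|\le12/\ell$. Suppose that $w_*=\max w$ has $\Theta(w_*)>12/\ell$. Since $w''>0$ near the maximum, it is attained at a vertex. The Kirchhoff condition for $\psi$ and the bound $|d_0'|\le1$ give an edge on which the outgoing derivative of $w$ is at least $-1$. As long as $\Theta(w)\ge3/\ell$ along this edge,
\[
w(t)\ge w_*-t+\frac{3t^2}{2\ell}\ge w_*-\frac\ell6.
\]
On the other hand,
\[
\Theta^{-1}(12/\ell)-\Theta^{-1}(3/\ell)=\int_{3/\ell}^{12/\ell}\frac{d\theta}{\mu^2+\theta^2}\ge\frac9{10}\cdot\frac\ell4>\frac\ell6.
\]
So the estimate persists up to $t=\ell$, where it gives $w(\ell)>w_*$. This is a contradiction, and the minimum is treated in the same way.

Thus \eqref{eq:tan} holds, with $|w|<\pi/(2\mu)$ and $|w''|\le12/\ell$. The mean value theorem on each edge gives $|\psi'|\le25+\pi/(\mu\ell)$. This proves the first two conditions in \eqref{eq:reg}.

For the third, note that $\psi''=\Theta(w)$ lies in $H^1(\Gamma)$ and has derivative $(\mu^2+\psi''^2)(\psi'-d_0')$. Integration by parts gives
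\[
\int\psi''^2f^2=-\int(\mu^2+\psi''^2)\,\psi'(\psi'-d_0')f^2-2\int\psi''\psi'ff'.
\]
Now use $\psi'(\psi'-d_0')\ge\frac12(\psi'^2-1)$ and $2|\psi''\psi'ff'|\le\frac12\psi''^2\psi'^2f^2+2f'^2$. The terms containing $\psi''^2\psi'^2$ cancel, and we are left with
\[
\|\psi''f\|^2+\mu^2\|\psi'f\|^2\le\mu^2\|f\|^2+4\|f'\|^2.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:CT}
Let $1<\alpha\le2$. If there is a $(\mu,K)$-distance from $x$, then \eqref{eq:mult} is at most $Ce^{-cr/T}$ for all $S$ and $r$, where $T=\mu^{\alpha-1}+\mu^{\alpha-2}K^{\alpha-1}$.
\end{Lemma}

\begin{proof}
Choose $\Psi\in C^2(\mathbb R)$ with $0\le\Psi'\le1$ and $|\Psi''|\le2$, such that $\Psi(t)=t$ for $t\le r-5$ and $\Psi$ is constant for $t\ge r-4$. Put $\chi=a\Psi(\psi)$, where $a=c_0/T$ and $c_0\le1$ is a small constant. Multiplication by $e^{\pm\chi}$ is bounded on $L_2(\Gamma)$ and on $\dot H^2$, and hence on $\dot H^\alpha$ by interpolation. We have
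\[
L_\chi:=e^{-\chi}Le^\chi=L+V,\qquad Vg=-2\chi'g'-(\chi''+\chi'^2)g.
\]
By \eqref{eq:reg}, $\|\psi'g\|\le C\|g\|_1$ and $\|\psi''g\|\le C\mu\|g\|_1$. We estimate $(Vg,v)$ once directly, using $\chi''=a\Psi'\psi''+a\Psi''\psi'^2$, and once after integrating the term $\chi''gv$ by parts. This gives
\begin{equation}\label{eq:V}
|(Vg,v)|\le Ca\|g\|_1\bigl(\|\psi'v\|+\min(\mu\|v\|,\|v'\|)\bigr),\qquad g\in\dot H^2,\ v\in H^1(\Gamma).
\end{equation}
Also $(L_{\pm\chi}v,v)=\|v\|_1^2-\|\chi'v\|^2\ge\frac12\|v\|_1^2$ if $c_0$ is small.

Let $\beta=\alpha/2$. We claim that
\begin{equation}\label{eq:pert}
\|e^{\mp\chi}L^\beta e^{\pm\chi}f-L^\beta f\|\le CaT\|f\|_\alpha,\qquad f\in\dot H^\alpha.
\end{equation}
The two signs are treated alike, and by density we may take $f\in\dot H^2$. For $\alpha=2$, the claim follows from \eqref{eq:V} and $|\psi'|\le30K$. For $\alpha<2$, the formula $L^\beta f=\frac{\sin\pi\beta}\pi\int_0^\infty s^{\beta-1}L(L+s)^{-1}f\,ds$ and the resolvent identity give
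\[
e^{-\chi}L^\beta e^\chi f-L^\beta f=\frac{\sin\pi\beta}\pi\int_0^\infty s^\beta(L_\chi+s)^{-1}V(L+s)^{-1}f\,ds.
\]
Pair this with a unit vector $\xi\in L_2(\Gamma)$. Put $\omega^2=1+s$, $g=(L+s)^{-1}f$ and $v=(L_{-\chi}+s)^{-1}\xi$. Then
\[
\|g\|_1\le\omega^{-2}\|f\|_\alpha,\qquad\|v\|\le2\omega^{-2},\qquad\|v'\|\le2\omega^{-1},
\]
and $\|\psi'v\|\le C\omega^{-2}\min(1+\omega/\mu,K)$ by \eqref{eq:reg}. By \eqref{eq:V}, the pairing is at most
\[
Ca\|f\|_\alpha\int_1^\infty\omega^{\alpha-3}\bigl(\min(\omega,\mu)+\min(\omega/\mu,K)\bigr)\,d\omega\le CaT\|f\|_\alpha,
\]
because $1<\alpha<2$. This proves \eqref{eq:pert}.

Fix $c_0$ so that $CaT\le1/3$ in \eqref{eq:pert}. Then
\[
(e^\chi f,e^{-\chi}f)_\alpha=\bigl(e^{-\chi}L^\beta e^\chi f,\ e^\chi L^\beta e^{-\chi}f\bigr)\ge\tfrac29\|f\|_\alpha^2.
\]
Apply this to $f=e^\chi k$, where $k=\Cov(u(\cdot),u(x)\mid u_{S_r})$. Both $f$ and $e^{2\chi}k$ vanish on $S_r$, so the reproducing property gives $\frac29\|f\|_\alpha^2\le e^{2\chi(x)}k(x)$. On $S\setminus S_r$ the function $\chi$ has a constant value $\chi_\infty\ge a(r-5)$, while $\chi(x)\le4a$. For $Z=\Lambda(u)$ as in \eqref{eq:mult}, we obtain
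\[
\Cov(u(x),Z\mid u_{S_r})^2=e^{-2\chi_\infty}\Lambda(f)^2\le\tfrac92e^{-2a(r-9)}\,k(x)\Var(Z\mid u_{S_r}).\qedhere
\]
\end{proof}

\subsection{Networks without screening}
The examples are chains of heavy blocks joined by short bridges, with an observation at the middle of each bridge. Such an observation almost determines the sum of the field values on the two adjacent blocks. Information then passes along the chain with alternating sign.

Let $0<h\le b\le1$ and $k=\lceil1/(bh)\rceil$. A \emph{cell} consists of a bundle of $k$ edges of length $b$ and a half-bridge of length $h$, all with a common end $v$. The other end of the half-bridge is called $s$. In a \emph{necklace cell}, the other ends of the bundle are identified to one vertex $z$. In a \emph{tree cell} they are leaves, $b=1$, and we set $z=v$.

For $j=1,\dots,N$, glue two cells of the chosen kind at $s$. Call this point $s_j$, and call their $z$-vertices $z_{j-1}$ and $z_j$. Identifying vertices with the same name produces a necklace or a tree. Take $x=z_0$ and $S=\{s_1,\dots,s_N,z_N\}$.

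\begin{Lemma}\label{lem:chain}
The ratio $\Var(u(x)\mid u_S)/\Var(u(x)\mid u(s_1),\dots,u(s_N))$ is at most
\begin{align*}
&CN^2(h^{2\gamma-2}+b^{2\gamma}),\quad\gamma=\min(\alpha,2),&&\text{for the necklace},\\
&CN^2h^{2\gamma-2},\quad\gamma=\min(\alpha,3),&&\text{for the tree},
\end{align*}
for every $\alpha>1$.
\end{Lemma}

\begin{proof}
The equation $k\tan(\omega b)\tan(\omega h)=1$ has a root $\omega\in(0,1]$. On a bundle put $\phi=\cos\omega t$, where $t$ is the distance from the end opposite to $v$. On a half-bridge put $\phi=\cos(\omega b)\sin(\omega t)/\sin(\omega h)$, where $t$ is the distance from $s$. Multiply by $(-1)^j$ on the cells that contain $z_j$. The result is an eigenfunction of $D$ with eigenvalue $\omega$. It vanishes at every $s_j$, and it satisfies $|\phi|\le1$ and $\phi(x)\ge\cos1$. The total length of the graph is at most $6N/h$. Hence the denominator is at least
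\begin{equation}\label{eq:den}
\phi(x)^2/\|\phi\|_\alpha^2\ge ch/N.
\end{equation}

The functional
\[
\Lambda(f)=\sum_{j=1}^N(-1)^{j-1}\bigl(f(z_{j-1})+f(z_j)-2f(s_j)\bigr)
\]
is $f(x)$ plus a combination of values on $S$. So the numerator is at most $\|\Lambda\|_{-\alpha}^2\le\|\Lambda\|_{-\gamma}^2$. Write $\Lambda=\Lambda_1+\Lambda_2$. Here $\Lambda_1$ is a signed sum of the second differences $f(v)+f(\tilde v)-2f(s_j)$ over the bridges $[v,\tilde v]$, and $\Lambda_2$ is a signed sum of $f(z)-f(v)$ over the cells. For the tree, $\Lambda_2=0$.

A second difference is bounded both by $(2h)^{1/2}\|f'\|$ and by $h^{3/2}\|f''\|$, with norms taken over its bridge. It is also bounded by $h^2\sup|f''|$ over the bridge. If $f\in\dot H^3$, then $g=f''\in H^1(\Gamma)$. In a tree cell, the trace inequality on the $k\ge1/h$ unit edges gives $|g(v)|\le Ch^{1/2}\|g\|_{H^1(\text{bundle})}$. Hence $\sup|g|\le Ch^{1/2}\|g\|_{H^1}$ on the bridge, with the norm taken over its two cells. Summing by Cauchy--Schwarz, we find that
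\begin{equation}\label{eq:L1}
\|\Lambda_1\|_{-\sigma}^2\le CNh^{2\sigma-1}
\end{equation}
for $\sigma=1,2$, and for the tree also for $\sigma=3$.

In a necklace cell, let $\bar f$ be the average of $f$ over the bundle, parameterized from $z$ to $v$. With norms over the cell, $|f(z)-f(v)|\le(b/k)^{1/2}\|f'\|\le bh^{1/2}\|f'\|$. If $f\in\dot H^2$, the Kirchhoff condition at $v$ says that $k\bar f'(b)$ is the outgoing derivative on the half-bridge. This is at most $h^{-1/2}\|f'\|+h^{1/2}\|f''\|$ in modulus, so
\[
|f(z)-f(v)|\le b|\bar f'(b)|+b^{3/2}k^{-1/2}\|f''\|\le b^2h^{1/2}(\|f'\|+2\|f''\|).
\]
Therefore, for $\sigma=1,2$,
\begin{equation}\label{eq:L2}
\|\Lambda_2\|_{-\sigma}^2\le CNhb^{2\sigma}.
\end{equation}
By H\"older's inequality, $\sigma\mapsto\|\cdot\|_{-\sigma}$ is log-convex. So \eqref{eq:L1} and \eqref{eq:L2} hold for $\sigma=\gamma$, and we divide by \eqref{eq:den}.
\end{proof}

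\subsection{Completion of the proofs}
\begin{proof}[Proof of Theorem~\ref{thm:ell}]
Take $\mu=\ell^{-(\alpha-1)/\alpha}$ in Lemma~\ref{lem:tan}. Then $K=\ell^{-1/\alpha}$ and $T=2R$, so Lemma~\ref{lem:CT} gives the upper bound.

For the lower bound, use the necklace with $h=\ell$, $b=\ell^{(\alpha-1)/\alpha}$ and $N=\lceil r/b\rceil\le2r/b$. Then $d(x,z_N)\ge r$, so $S_r\subset\{s_1,\dots,s_N\}$. Since $h^{\alpha-1}=b^\alpha$, Lemma~\ref{lem:chain} bounds the variance ratio in the definition of $\mathcal L_\alpha$ by $Cr^2b^{2\alpha-2}=C(r/R)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:krig}]
For $\alpha>1$, use the necklace with $N=\lceil r/b\rceil$, and let first $h\to0$ and then $b\to0$. For $\alpha>2$, use the tree with $N=\lceil r/h\rceil$ and let $h\to0$. In both cases $d(x,z_N)\ge r$ and the bound of Lemma~\ref{lem:chain} tends to zero. This proves the two negative statements.

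For trees and $1<\alpha\le2$, combine Lemmas~\ref{lem:tree} and~\ref{lem:CT}. For trees and $\alpha\le1$, the bound follows from (i) and Theorem~\ref{thm:E}.

It remains to prove (i) for $\alpha\le1$. Taking a single observation in Theorem~\ref{thm:corr}(ii) gives $\mathcal L_\alpha(r;\mathcal G_{\rm all})\ge E_\alpha(r)^2$. For the converse we show that conditioning lowers the multiple correlation, by a standard argument for M-matrices; compare \cite{KaRi}, and \cite{Link} for $\alpha=1$.

First, $\|\,|f|\,\|_\alpha\le\|f\|_\alpha$. This is clear for $\alpha=1$. For $\alpha<1$ it follows from the positivity of the heat semigroup and the formula
\[
\|f\|_\alpha^2=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\bigl(\|f\|^2-(f,e^{-sL}f)\bigr)s^{-1-\alpha}\,ds.
\]
The precision matrix $Q$ of $u$ on $S\cup\{x\}$ satisfies $\xi^\top Q\xi=\min\{\|f\|_\alpha^2:f|_{S\cup\{x\}}=\xi\}$. Hence $|\xi|^\top Q|\xi|\le\xi^\top Q\xi$, so the off-diagonal entries of $Q$ are nonpositive. Its principal submatrices therefore have entrywise nonnegative inverses.

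Let $A=S\setminus S_r$. The conditional precision matrix $Q^\circ$ of $(u(x),u_A)$ given $u_{S_r}$ is a principal submatrix of $Q$. The unconditional one is the Schur complement $Q'=Q^\circ-Q_{\cdot S_r}Q_{S_rS_r}^{-1}Q_{S_r\cdot}$, so $Q'\le Q^\circ$ entrywise. Under a precision matrix $P$, the squared multiple correlation of $u(x)$ with $u_A$ is
\[
\max_{\xi\ne0}\ \frac{(P_{xA}\xi)^2}{P_{xx}\,\xi^\top P_{AA}\xi}.
\]
For $P=Q^\circ$ the maximum is attained at some $\xi\ge0$. For this $\xi$, passing to $Q'$ does not decrease the numerator or increase the denominator. So \eqref{eq:mult} is at most its unconditional counterpart, which is at most $E_\alpha(r)^2$ by Theorem~\ref{thm:corr}(i).
\end{proof}

\section{A comparison to intervals and manifolds}\label{sec:comp}
In the example of \cite[Section~8]{BSW}, where $\alpha=1$, a junction between two points lowers their correlation. One might guess that the correlation at distance $r$ is largest between the ends of an isolated edge of length $r$. This is true for exactly one value of $\alpha$.

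\begin{Proposition}
Let $\alpha>1/2$ and $r>0$. The correlation between the ends of the interval $[0,r]$ equals $E_\alpha(\kappa r)$ if and only if $\alpha=1$. Moreover, $E_1(t)=1/\cosh t$.
\end{Proposition}

\begin{proof}
For $\alpha=1$ the correlation is $1/\cosh r$. The function $f(\omega)=(1-\cos(r\omega)/\cosh r)/(1+\omega^2)$ belongs to $\mathcal B_r$ and has this relative error. By Theorem~\ref{thm:corr}, both numbers equal $E_1(r)$.

Conversely, let $f$ be optimal, and put $F=1-f/M$, $E=E_\alpha(r)>0$ and $\omega_k=k\pi/r$. Since $\varrho_f(0,r)=0$, the correlation is
\[
\sum_{k\in\mathbb Z}(-1)^kF(\omega_k)M(\omega_k)\Big/\sum_{k\in\mathbb Z}M(\omega_k).
\]
If it equals $E$, then $F(\omega_k)=(-1)^kE$ for all $k$, and these are extreme values of $F$. So $H(z)=M(z)(1-E\cos rz)-f(z)$ has a double zero at every $\omega_k$. On $\re z\ge\pi/(2r)$ we have $H=O(e^{r|\im z|})$. Hence $H/\sin^2rz$ is bounded and holomorphic there, and it decays exponentially along the boundary. By (c), $H=0$, that is, $1-E\cos rz=(1+z^2)^\alpha f(z)$. The left side has at most a simple zero at $z=i$, and $f$ is entire. This forces $\alpha=1$.
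\end{proof}

Networks are also extremal for the Whittle--Mat\'ern fields of \cite{LRL} in higher dimensions.

\begin{Proposition}
Let $n\ge2$ and $\alpha>n/2$. Consider \eqref{eq:spde} on smooth compact connected Riemannian $n$-manifolds, with Neumann conditions on the boundary if there is one. The supremum of the correlation at geodesic distance $r$ over all such manifolds is $E_\alpha(\kappa r)$.
\end{Proposition}

\begin{proof}
The proof of Theorem~\ref{thm:corr}(i) uses only the uniform convergence of the covariance series and unit speed of propagation. Both hold here, by Mercer's theorem and \cite{Sikora}.

For sharpness, take a necklace of length $r$, and let $w(t)$ be its number of parallel edges at distance $t$ from the first vertex. Its covariance at the vertices is the kernel of $(1+H_w)^{-\alpha}$, where $H_wf=-w^{-1}(wf')'$ on $L_2([0,r],w\,dt)$ with Neumann conditions. Indeed, the remaining eigenfunctions sum to zero over parallel edges, and so vanish at the vertices.

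For $k\ge1$ we have $\sup f^2\le C(k\|f\|^2+k^{-1}\|f'\|^2)$. Hence the squares of the normalized eigenfunctions of $H_w$ with eigenvalue at most $k^2$ sum to at most $Ck$ at every point. The constant depends only on $r$ and a positive lower bound for $w$, and the estimate persists when a nonnegative potential is added to $H_w$. Under mollification of $w$, the eigenvalues converge and the eigenfunctions converge uniformly, while this estimate controls the tails of the series. We may thus assume that $w$ is smooth.

Equip $[0,r]\times(\mathbb R/2\pi\mathbb Z)^{n-1}$ with the metric $dt^2+\epsilon^2w(t)^{2/(n-1)}|d\theta|^2$. The points $(0,\theta)$ and $(r,\theta)$ are at distance $r$. Up to a common factor, their variances and covariance are sums over $j\in\mathbb Z^{n-1}$ of the kernels of
\[
\bigl(1+H_w+\epsilon^{-2}|j|^2w^{-2/(n-1)}\bigr)^{-\alpha}.
\]
For $j\ne0$ the potential is at least $c|j|^2/\epsilon^2$, so the estimate above bounds the kernel by $C(|j|/\epsilon)^{1-2\alpha}$. Since $2\alpha>n$, these terms have a total of order $\epsilon^{2\alpha-1}$. As $\epsilon\to0$ only $j=0$ remains, and Theorem~\ref{thm:corr}(ii) completes the proof.
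\end{proof}

\section{Discussion}\label{sec:disc}
The parameter $\kappa$ controls correlations and truncation effects on every network, with the exact constants of Theorem~\ref{thm:corr}. For differentiable fields, it does not by itself determine how far one must look when predicting. On trees this depends on whether $\alpha\le2$. On general networks with $1<\alpha\le2$, the shortest edge enters with the exponent of Theorem~\ref{thm:ell}.

These are worst-case statements. The extremal graphs have short edges and many parallel or pendant ones, and a particular street network may behave much better.

Some questions remain open. We have a closed form for $E_\alpha$ only when $\alpha=1$. For $\alpha>2$ we have not found the order of the kriging range in terms of $\ell$, since our weights satisfy only the vertex conditions of $\dot H^2$. It would also be useful to know how the thresholds change under other vertex conditions.

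\appendix
\section{The covariance on equilateral graphs}\label{app}
We prove \eqref{eq:equi}, starting from von Below's description of the spectrum \cite{vB}. Let $g$ be an eigenfunction of $D$ with eigenvalue $\omega$. Put $\theta=\omega\delta$ and $\hat g(v)=(\deg v)^{1/2}g(v)$.

If $\sin\theta\ne0$, then $g$ is determined by its vertex values, and the Kirchhoff conditions are equivalent to $J\hat g=\cos\theta\,\hat g$. On an edge from $v$ to $w$,
\[
g^2+\omega^{-2}g'^2=\bigl(g(v)^2+g(w)^2-2g(v)g(w)\cos\theta\bigr)/\sin^2\theta .
\]
Integrating over $\Gamma$ and using $\|g'\|=\omega\|g\|$ gives $\|g\|^2=\frac\delta2|\hat g|^2$.

If $\sin\theta=0$, then $g(w)=g(v)\cos\theta$ for adjacent vertices, which is again equivalent to $J\hat g=\cos\theta\,\hat g$. The eigenfunctions with $\hat g=0$ do not contribute to $\varrho(v,w)$. They are sines on the edges, and are orthogonal to the cosine extension of the vertex values. That extension has $\|g\|^2=\frac\delta2|\hat g|^2$ if $\omega=0$, and $\|g\|^2=\frac\delta4|\hat g|^2$ if $\omega>0$. In the latter case, both $\omega$ and $-\omega$ occur in the sum defining $\Phi_\delta(\cos\theta)$.

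In all cases, a unit eigenvector $\hat g$ of $J$ with eigenvalue $\cos\theta$ contributes $2\Phi_\delta(\cos\theta)g(v)g(w)$ to $\varrho(v,w)$. Summing over an orthonormal basis of eigenvectors proves \eqref{eq:equi}.

\begin{thebibliography}{99}
\bibitem{AMR} Anderes, E., M{\o}ller, J. and Rasmussen, J.G. (2020). Isotropic covariance functions on graphs and their edges. \emph{Ann. Statist.} \textbf{48} 2478--2503.
\bibitem{Boas} Boas, R.P. (1954). \emph{Entire Functions}. Academic Press.
\bibitem{BS} Bolin, D. and Simas, A.B. (2026). Whittle--Mat\'ern metrics and isotropic Gaussian processes on compact metric graphs. arXiv:2610.35732.
\bibitem{BSW} Bolin, D., Simas, A.B. and Wallin, J. (2024). Gaussian Whittle--Mat\'ern fields on metric graphs. \emph{Bernoulli} \textbf{30} 1611--1639. arXiv:2205.06163.
\bibitem{Markov} Bolin, D., Simas, A.B. and Wallin, J. Markov properties of Gaussian random fields on compact metric graphs. arXiv:2304.03190.
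\bibitem{Inference} Bolin, D., Simas, A.B. and Wallin, J. Statistical inference for Gaussian Whittle--Mat\'ern fields on metric graphs. arXiv:2304.10372.
\bibitem{Link} Bolin, D., Simas, A.B. and Wallin, J. An explicit link between graphical models and Gaussian Markov random fields on metric graphs. arXiv:2501.03701.
\bibitem{Carne} Carne, T.K. (1985). A transmutation formula for Markov chains. \emph{Bull. Sci. Math.} \textbf{109} 399--405.
\bibitem{CGT} Cheeger, J., Gromov, M. and Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.} \textbf{17} 15--53.
\bibitem{CT} Combes, J.M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} \textbf{34} 251--270.
\bibitem{dBG} de Boor, C. and Golub, G.H. (1978). The numerically stable reconstruction of a Jacobi matrix from spectral data. \emph{Linear Algebra Appl.} \textbf{21} 245--260.
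\bibitem{KaRi} Karlin, S. and Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. \emph{Linear Algebra Appl.} \textbf{52/53} 419--438.
\bibitem{KSSUW} Khristenko, U., Scarabosio, L., Swierczynski, P., Ullmann, E. and Wohlmuth, B. (2019). Analysis of boundary effects on PDE-based sampling of Whittle--Mat\'ern random fields. \emph{SIAM/ASA J. Uncertain. Quantif.} \textbf{7} 948--974.
\bibitem{KR} Kolmogorov, A.N. and Rozanov, Yu.A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} \textbf{5} 204--208.
\bibitem{KPS} Kostrykin, V., Potthoff, J. and Schrader, R. (2012). Finite propagation speed for solutions of the wave equation on metric graphs. \emph{J. Funct. Anal.} \textbf{263} 1198--1223.
\bibitem{LRL} Lindgren, F., Rue, H. and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. Ser. B} \textbf{73} 423--498.
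\bibitem{MS} Montanaro, A. and Shao, C. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999.
\bibitem{SSO} Sch\"afer, F., Sullivan, T.J. and Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.} \textbf{19} 688--730.
\bibitem{Sikora} Sikora, A. (2004). Riesz transform, Gaussian bounds and the method of wave equation. \emph{Math. Z.} \textbf{247} 643--662.
\bibitem{Stein02} Stein, M.L. (2002). The screening effect in kriging. \emph{Ann. Statist.} \textbf{30} 298--323.
\bibitem{Stein11} Stein, M.L. (2011). When does the screening effect hold? \emph{Ann. Statist.} \textbf{39} 2795--2819.
\bibitem{vB} von Below, J. (1985). A characteristic equation associated to an eigenvalue problem on $c^2$-networks. \emph{Linear Algebra Appl.} \textbf{71} 309--325.
\end{thebibliography}

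\end{document}
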